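# No Combinatorial Dimension Characterizes the Jensen-Shannon Information of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The individual-sample $\alpha$-Jensen-Shannon and $\alpha$-Rényi ($0<\alpha<1$) information measures can remain finite where mutual information does not. It is therefore meaningful to ask how much of this information an accurate learner of a binary class must carry when samples are unlimited. The answer is zero for classes of finite Littlestone dimension, and at most a constant times the VC dimension in general. We prove that no dimension defined by the occurrence of finite patterns determines it, even up to an arbitrary function. For every $r$ and $t$, we construct two classes of VC dimension $O(r)$ such that every $t$-point pattern of the second occurs in the first. The first can be learned while exposing at most 8 training examples. Every accurate learner of the second, at any sample size, exposes essentially $r$ of them, although this class contains at most three independent thresholds. The obstruction is global: locally consistent polynomials fail to glue together around long cycles.

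**Index Terms.** Generalization error bounds, $\alpha$-Jensen-Shannon information, $\alpha$-Rényi information, memorization, VC dimension, Littlestone dimension.

## I. Introduction

Generalization error can be controlled by the information that a learner's output carries about the training set [1], about each example [2], or about the selection of the training set from a supersample [3]. For binary classification, the reach of mutual information is understood. Classes of finite Littlestone dimension can be learned privately [4] and with bounded mutual information [5]. Every other class contains arbitrarily long thresholds, which rule out both [6], [7].

Aminian, Masiha, Toni and Rodrigues [8] replaced mutual information by the $\alpha$-Jensen-Shannon and $\alpha$-Rényi information between the output and each example. With these measures, revealing one example has a finite cost. The qualitative dichotomy above thus becomes a quantitative question: *which property of a class determines the least information that its learners must carry?*

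A natural candidate is the number of independent thresholds in the class. It vanishes exactly for Littlestone classes, and it is a local version of the op-dimension of model theory [9]. Packing independent thresholds also yields lower bounds for private learning [10]. From above, the VC dimension controls conditional mutual information [3], its evaluated version [11], and the number of traceable examples [12]. None of these results gives a matching pair of bounds for a general class.

In this work we show that the natural candidate fails, and so does every other dimension of its kind. The contributions are the following.

1. We construct classes that share their patterns up to any prescribed size with an easily learned class, yet require arbitrarily more information (Theorem 1).
2. We deduce that no pattern dimension characterizes the required information, even up to an arbitrary function (Theorem 2).
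3. We show that a class with at most three independent thresholds can require the largest order of information that its VC dimension allows (Corollary 1).

Dimensions are known not to exist for some more general learning problems [13], [14]. Our result concerns countable binary VC classes. It is compatible with characterizations through an optimization over algorithms, such as the one given for private sample complexity in [15].

The proof borrows three ideas. The first is Otto's construction of finite groups without short coset cycles [16]; see also [17]. The second is the analysis of random lifts by Bilu and Linial [18]. The third is the observation that covers obstruct agreement tests [19], [20].

## II. Problem Formulation

### A. Framework of Statistical Learning

A class $\mathcal H$ is a countable family of subsets of a countable domain $\mathcal X$. A distribution $\mu$ on $\mathcal Z=\mathcal X\times\{0,1\}$ is *realizable* if some member of $\mathcal H$ has classification error $L_\mu$ equal to zero. A learner $A$ maps i.i.d. examples $Z_1,\dots,Z_n$ to a classifier $W\subseteq\mathcal X$. It may be randomized and improper, and $n$ is arbitrary. It is an *$\varepsilon$-learner* if $\mathbb E L_\mu(W)\le\varepsilon$ for all realizable $\mu$. Suprema over $\mu$ are over realizable distributions.

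### B. Information Measures

Let $P=P_{W,Z_i}$, $Q=P_W\otimes\mu$, $0<\alpha<1$, and $M=\alpha Q+(1-\alpha)P$. Define
$$I^\alpha_{\rm JS}(W;Z_i)=\alpha\,{\rm KL}(Q\|M)+(1-\alpha)\,{\rm KL}(P\|M),\qquad I^\alpha_{\rm R}(W;Z_i)=\frac{\log\int (dP)^\alpha (dQ)^{1-\alpha}}{\alpha-1}.$$
For a permutation-invariant learner and a loss in $[0,1]$, the bound of [8, Theorem 2] on the expected generalization error is
$$\Big(\frac{\sum_i I^\alpha_{\rm JS}(W;Z_i)}{2\alpha(1-\alpha)n}\Big)^{1/2}.$$
We study the least possible numerator,
$$\mathcal I^\alpha_{\rm JS}(\mathcal H)=\sup_{\varepsilon>0}\ \inf_{\varepsilon\text{-learners}}\ \sup_\mu\ \sum_{i=1}^n I^\alpha_{\rm JS}(W;Z_i),$$
and define $\mathcal I^\alpha_{\rm R}(\mathcal H)$ in the same way.

### C. Definitions

The first definition is a limiting form of the tracing recall of [12].

**Definition 1 (Exposure).** A *$\xi$-test* for $\mu$ assigns to each output $w$ a set $\mathcal F(w)\subseteq\mathcal Z$ of flagged examples, with $\mu(\mathcal F(w))\le\xi$. Its *recall* is $\mathbb E\,|\{i:Z_i\in\mathcal F(W)\}|$. The *exposure* $e(A)$ is the limit, as $\xi\downarrow0$, of the supremum of the recall over all $\mu$ and all $\xi$-tests. Put
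$$m(\mathcal H)=\sup_{\varepsilon>0}\ \inf_{\varepsilon\text{-learners }A}e(A).$$

**Definition 2 (Pattern dimension).** A *pattern on $t$ points* is a family of subsets of $[t]$. It *occurs* in $\mathcal H$ if there are distinct $x_1,\dots,x_t$ such that each of its members equals $\{i:x_i\in h\}$ for some $h\in\mathcal H$.

A parameter $D(\mathcal H)\in\mathbb N\cup\{\infty\}$ is a *pattern dimension* if there are finite sets of patterns $\mathcal M_{k,T}$ with the following property: $D(\mathcal H)\ge k$ if and only if, for every $T$, some member of $\mathcal M_{k,T}$ occurs in $\mathcal H$.

The VC, dual VC, Littlestone and threshold dimensions and the star number are pattern dimensions. So is the following count of independent thresholds.

**Definition 3 (Grid dimension).** A *$(k,T)$-grid* consists of points $x_{j,i}$, $j\in[k]$, $i\in[T]$, such that for every $\mathbf s\in\{0,\dots,T\}^k$ some hypothesis has trace $\{x_{j,i}:i\le s_j\}$ on them. Let ${\rm grid}(\mathcal H)$ be the supremum of those $k$ for which $\mathcal H$ has $(k,T)$-grids for all $T$.

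## III. Main Results

Two preliminary facts set the scale. They are proved in Appendix A.

**Proposition 1.** For every class and every $0<\alpha<1$,
$$\mathcal I^\alpha_{\rm JS}(\mathcal H)=(1-\alpha)\log\frac1{1-\alpha}\cdot m(\mathcal H),\qquad \mathcal I^\alpha_{\rm R}(\mathcal H)=\frac{\alpha}{1-\alpha}\cdot m(\mathcal H).$$

**Proposition 2.** For every class, $m(\mathcal H)\le{\rm VC}(\mathcal H)$.

By Proposition 1, the results below apply to both information measures and to every $\alpha$.

**Theorem 1 (Information is not local).** For every $r\ge1$ there is a class $\mathcal E_r$ with
$${\rm VC}(\mathcal E_r)<40r,\qquad {\rm grid}(\mathcal E_r)\le3,\qquad m(\mathcal E_r)\le8.$$
Moreover, for every $t$ there is a class $\mathcal H_{r,t}$ such that:

1. every pattern on at most $t$ points that occurs in $\mathcal H_{r,t}$ also occurs in $\mathcal E_r$;
2. every $\varepsilon$-learner $A$ of $\mathcal H_{r,t}$, with any sample size, has $e(A)\ge(1-2\varepsilon)r$. In particular, $m(\mathcal H_{r,t})\ge r$.

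Section IV treats $\mathcal E_r$, and Section V treats $\mathcal H_{r,t}$.

**Theorem 2 (No dimension).** There is no pattern dimension $D$ and nondecreasing function $F:[0,\infty)\to[0,\infty)$ such that every class of finite VC dimension satisfies
$$D(\mathcal H)\le F(m(\mathcal H))\quad\text{and}\quad m(\mathcal H)\le F(D(\mathcal H)).$$

*Proof.* Suppose otherwise, and fix integers $k>F(8)$ and $r>F(k)$. Then $D(\mathcal E_r)<k$, so for some $T$ no member of $\mathcal M_{k,T}$ occurs in $\mathcal E_r$. Choose $t\ge40r$ larger than the number of points of each of these patterns. By Theorem 1, $\mathcal H_{r,t}$ has finite VC dimension and $D(\mathcal H_{r,t})<k$. Hence $r\le m(\mathcal H_{r,t})\le F(k)$, a contradiction. ∎

**Corollary 1.** For every $r$ there is a class $\mathcal H$ with ${\rm grid}(\mathcal H)\le3$ and
$$r\le m(\mathcal H)\le{\rm VC}(\mathcal H)<40r.$$

*Proof.* For some $T$, the class $\mathcal E_r$ has no $(4,T)$-grid. Take $\mathcal H_{r,t}$ with $t\ge\max\{4T,40r\}$, and apply Theorem 1 and Proposition 2. ∎

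**Remark 1.** If ${\rm grid}(\mathcal H)=0$, the Littlestone dimension is finite (see [6]), and the private learners of [4] give $m(\mathcal H)=0$. Thus some threshold is necessary for exposure, but the number of independent thresholds does not limit its amount.

## IV. Upper Bounds for Classes on Trees

### A. Construction

Fix $r$ and a prime $N>r$. The elements of the field $\mathbb F=\{0,\dots,N-1\}$, ordered as integers, are called *positions*. Let $\mathcal C$ be the space of polynomials over $\mathbb F$ of degree less than $r$.

A *time* is an $r$-subset of $\mathbb F$. Times are ordered colexicographically, so $\max\tau<\max\tau'$ implies $\tau<\tau'$. We add a least element $\bot$ and a greatest element $\top$, with $\max\bot=-1$ and $\max\top=\infty$.

Consider a finite set $V$ of *sites*, each with a position $u(v)\in\mathbb F$, and a finite tree whose nodes, called *bags*, are subsets of $V$. We require that sites in one bag have distinct positions, and that the bags containing any given site form a nonempty subtree.

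A traveller leaves bag $a$ at time $\theta$ and follows the tree path to bag $b$. On crossing an edge between bags $c$ and $c'$, the current time is replaced by the least time $\tau\subseteq u(c\cap c')$ that is not earlier, or by $\top$ if there is none. Write $\theta_{a\to b}$ for the arrival time, and put
$$R(a,\theta)=\{v:\ \max\theta_{a\to b}<u(v)\text{ for some bag }b\ni v\}.$$
Arrival times are nondecreasing in $\theta$ and along paths. Therefore $R(a,\theta)$ shrinks as $\theta$ grows, and it suffices to test the bag containing $v$ that is nearest to $a$.

The associated *tree class* has domain $V\times\mathbb F$ and hypotheses
$$h_{s,Q}=\{(v,Q(u(v))):v\in R(s,\bot)\},\qquad s\text{ a bag},\quad Q\in\mathcal C.$$
Let $\mathcal E_r$ be the disjoint union of countably many copies of every tree class, over all primes $N>r$. In a disjoint union, each hypothesis is empty outside its own component.

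### B. Structure of the Traces

For each site, fix a bag containing it, called its *mark*.

**Lemma 1.** Let $V_0$ be a nonempty set of at most $t$ sites. There are at most $2t$ pairs of bags $(a,b)$, in which each bag is the median of three marks of sites in $V_0$, with the following property. For every bag $s$, there are such a pair, times $\theta,\theta'$, and a set $E\subseteq V_0$ with $|E|\le2r$ such that
$$R(s,\bot)\cap V_0=\big((R(a,\theta)\cup R(b,\theta'))\cap V_0\big)\cup E.\tag{1}$$

*Proof.* We first show that, for any bag $a$, at most $r$ sites $v\in a\cap R(s,\bot)$ satisfy $u(v)\le\max\bot_{s\to a}$. Suppose there are $r+1$, and let $\tau$ be the set of their $r$ smallest positions. Let $c$ be the first bag on the path from $s$ to $a$ that contains the corresponding $r$ sites. For one of them, say $v$, the bag $c$ is the nearest to $s$ containing it. Hence $\max\bot_{s\to c}<u(v)\le\max\tau$, and so $\bot_{s\to c}<\tau$. Every later edge on the path can be crossed at time $\tau$. Thus $\bot_{s\to a}\le\tau$, which contradicts the inequality for the remaining site.

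Now take the smallest subtree containing the marks of $V_0$, and cut it at these marks and at its branching nodes. This gives at most $2t$ paths, whose ends are medians of three marks, with repetitions allowed. Let $a,b$ be the ends of a path containing the node of the subtree nearest to $s$. Put $\theta=\bot_{s\to a}$ and $\theta'=\bot_{s\to b}$.

A detour cannot make an arrival earlier, so $R(a,\theta)\cup R(b,\theta')\subseteq R(s,\bot)$. Conversely, let $v\in R(s,\bot)\cap V_0$. The path from $s$ to the mark of $v$ passes through $a$ or $b$. If $v\notin a\cup b$, the same holds for every bag containing $v$, by connectivity. Then $v\in R(a,\theta)\cup R(b,\theta')$. If $v\in a\cup b$, this conclusion fails for at most $2r$ sites, by the first paragraph. ∎

Call the first set on the right of (1) a *core*. Since the sets $R(a,\theta)$ are nested in $\theta$, there are at most $2t(t+1)^2$ cores.

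**Proposition 3.** ${\rm VC}(\mathcal E_r)<40r$, ${\rm grid}(\mathcal E_r)\le3$, and $m(\mathcal E_r)\le8$.

*Proof.* A shattered set or a grid lies in a single component.

*VC dimension.* On $t$ points, the trace of $\{(v,y):y=Q(u(v))\}$ is determined by at most $r$ of its members, by interpolation. By Lemma 1, for $t\ge2r$ the number of traces of $\mathcal E_r$ is at most
$$1+2t(t+1)^2\,(et/2r)^{2r}\,(et/r)^r.$$
For $t=40r$ this is at most $r^3\,2^{19r+18}<2^{40r}$.

*Grid dimension.* Suppose there is a $(4,T)$-grid with $T=(r+1)T_1$ and $T_1=(2r+1)T_2$. For $1\le i\le r+1$, let $Y_i$ be the trace indexed by $(iT_1,\dots,iT_1)$. The number of positions occupied by $Y_i$, capped at $r$, is nondecreasing and lies in $[r]$. It is therefore the same for some $Y_i$ and $Y_{i+1}$.

Consider the grid hypotheses whose traces lie between these two sets. Their polynomials agree on the positions of $Y_i$. Either there are at least $r$ such positions, or $Y_{i+1}$ occupies no others. In both cases the polynomials agree on all positions of $Y_{i+1}$. The traces of these hypotheses are thus determined by their sets (1).

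Two such traces whose indices differ by more than $2r$ in some coordinate must have different cores. Hence $T_2^4\le 8T(4T+1)^2$, which fails for large $T_2$.

*Exposure.* If the sample has no positive example, output the empty set. Otherwise choose a consistent $h_{s,Q}$, and apply Lemma 1 to the sampled sites in its component.

We may increase $\theta$ to the last time at which $R(a,\theta)\cap V_0$ is unchanged. That time is either $\top$ or is determined by $a$ and one sampled site. Treat $\theta'$ likewise. Then $R(a,\theta)\cup R(b,\theta')$ is specified by at most 8 examples and 2 bits.

Let $E'$ consist of the sites of $E$ that occur in at least two examples. If the positive examples occupy at least $r$ positions, let $\Pi\subseteq\mathbb F^2$ be the graph of $Q$. Otherwise let $\Pi$ consist of the pairs $(u(v),y)$ that occur in at least two positive examples. Output
$$W=\{(v,y):\ (u(v),y)\in\Pi,\ \ v\in R(a,\theta)\cup R(b,\theta')\cup E'\}.$$
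This classifier makes at most $3r$ training errors, and it is reconstructed from $O(r)$ examples and bits. By Hoeffding's inequality and a union bound, its expected error tends to zero as $n\to\infty$, uniformly in $\mu$.

Fix $n$ and $\beta>0$. Except with probability $2n^2\beta$, every repeated site or pair has $\mu$-mass at least $\beta$. The component is determined by $\mu$, and so is $Q$ whenever its full graph is used. Outside the exceptional event, $W$ is therefore one of $\Lambda$ maps, which depend only on $\mu$, applied to 8 of the examples. Here $\Lambda$ depends only on $r$ and $\beta$.

For a fixed map and a fixed tuple of indices, a $\xi$-test flags any other example with probability at most $\xi$. The recall is consequently at most $8+2n^3\beta+\Lambda n^9\xi$. Let $\xi\to0$, and then $\beta\to0$. ∎

## V. Lower Bounds via Twisted Polynomials

We now construct finite classes that look like tree classes on small sets but have no global trivialization.

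### A. Construction

The first ingredient is Otto's construction [16]. Appendix B proves the version that we need.

**Lemma 2.** Let $\mathcal J$ be a finite set, $q\ge2$, and $L\ge3$. There is a finite group $G$, generated by cyclic subgroups $A_i$ of order $q$ ($i\in\mathcal J$), whose subgroups $G_J=\langle A_i:i\in J\rangle$ satisfy the following.

(a) For every $J$ there is a homomorphism $\rho_J:G\to G_J$ that is the identity on $A_i$ for $i\in J$ and trivial on $A_i$ otherwise. Consequently $G_J\cap G_{J'}=G_{J\cap J'}$.

(b) Let $C_1,\dots,C_\ell$, with $3\le\ell\le L$, be left cosets of subgroups $G_{J_j}$ with $J_j\ne\mathcal J$. If cyclically consecutive cosets intersect, then some three cyclically consecutive cosets have a common element.

Apply the lemma with $\mathcal J$ the set of all subsets of $\mathbb F$, with $L=N^24^{N+1}$, and with $q$ to be chosen. For $S\subseteq\mathbb F$, put $G(S)=\langle A_B:B\supseteq S\rangle$. Each $g\in G$ has one site at each position $u$, namely
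$$v_u(g)=(u,\ gG(\{u\})).$$
By Lemma 2(a), $g$ and $g'$ have the same sites at all positions in $S$ exactly when $g'\in gG(S)$.

Let $\zeta_S(u)=\prod_{s\in S}(u-s)$. Call a pair $\pi=\{B,B'\}$ of distinct subsets *admissible* if $|B\cap B'|<r$. For each admissible pair, fix an order of its two members and a function $\phi_\pi:G_\pi\to\mathbb F$. Define the *twist*
$$o(g,u)=\sum_\pi o_\pi(g,u),\qquad o_\pi(g,u)=\phi_\pi(\rho_\pi g)\,\zeta_{B\cap B'}(u)\,\mathbf 1[u\in B'].$$
Each summand, and hence the sum, has the following property:
$$g'\in gG(S)\ \Longrightarrow\ o(g',\cdot)-o(g,\cdot)\text{ agrees on }S\text{ with a member of }\mathcal C.\tag{2}$$
To verify this, consider one step in $A_{B''}$ with $B''\supseteq S$. If $B''\notin\pi$, then $o_\pi$ is unchanged. If $B''=B$, then $o_\pi$ vanishes on $B$ before and after the step. If $B''=B'$, it changes on $B'$ by a multiple of $\zeta_{B\cap B'}\in\mathcal C$.

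A *line* is a pair $\omega=(g,P)\in G\times\mathcal C$. Its *point* at position $u$ is
$$x_u(\omega)=\big(v_u(g),\ P(u)+o(g,u)\big).$$
A *route* from $\omega$ is a sequence of lines $\omega=\omega_0,\dots,\omega_\ell$ with times $\tau_1\le\dots\le\tau_\ell$, such that $\omega_{i-1}$ and $\omega_i$ have the same points at the positions in $\tau_i$. It *reaches* the points $x_u(\omega_\ell)$ with $u>\max\tau_\ell$, where $\tau_0=\bot$. Steps with equal times can be merged, so we may assume $\ell\le2^N$.

Let $h_\omega$ be the set of points reached by routes from $\omega$. Let $\mathcal K_N=\{h_\omega\}$, on the domain of all pairs $(v,y)$ of a site and a field element. Finally, let $\mathcal H_{r,t}$ be the disjoint union of the $\mathcal K_N$ over primes $N\ge\max\{t,40r\}$.

### B. Local Structure

**Lemma 3.** For every choice of $q$ and of the $\phi_\pi$, each pattern on at most $N$ points that occurs in $\mathcal K_N$ occurs in a tree class.

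*Proof.* Let $X_0$ be the set of points in question. Form a set $\Gamma$ of lines as follows. Include a line through the site of each point of $X_0$. For each trace on $X_0$, include a line $\omega$ realizing it, together with a route from $\omega$ to each point of that trace. The set $V$ of sites of these lines has size at most $N\big(N+2^N(1+N2^N)\big)\le L$.

Join two sites of $V$ when their cosets intersect. By Lemma 2(b), this graph has no induced cycle of length at least four. The maximal cliques of such a graph can be arranged as the bags of a tree, so that those containing any given vertex form a subtree [21]. Sites in a clique have distinct positions, so the site set of each line of $\Gamma$ is a bag.

Three pairwise intersecting cosets have a common element, by Lemma 2(b). A nonempty intersection of two of our cosets is again a coset of the allowed kind. By induction, every bag $b$ is therefore contained in the site set of some $g_b\in G$.

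Next we construct $\sigma:V\to\mathbb F$ such that, on every bag $b$, the difference $\sigma(v)-o(g_b,u(v))$ is a member of $\mathcal C$ evaluated at $u(v)$. Root the tree and put $\sigma=o(g_b,\cdot)$ on the root. When passing to a child $b'$, (2) shows that the requirement for $b'$ already holds on the sites shared with its parent. Use the same polynomial to extend $\sigma$ to the new sites.

Thus, for every bag $b$ and every $Q\in\mathcal C$, some line $\omega_{b,Q}$ contains the points $(v,\sigma(v)+Q(u(v)))$, $v\in b$. By (2), each $\omega\in\Gamma$ has exactly these points for its own bag $s$ and a unique $Q$. We claim that, for the lines chosen to realize traces and for $(v,y)\in X_0$,
$$(v,y)\in h_\omega\iff v\in R(s,\bot)\ \text{ and }\ y=\sigma(v)+Q(u(v)).\tag{3}$$

If the right side holds, the lines $\omega_{b,Q}$ along the relevant tree path form a route reaching $(v,y)$.

Conversely, take the chosen route in $\Gamma$, with bags $s=s_0,\dots,s_\ell$. Consecutive lines share $r$ points, so all the lines have the same polynomial $Q$. Every edge between $s_{i-1}$ and $s_i$ can be crossed at time $\tau_i$. The path from $s$ to $s_i$ is an initial part of the path to $s_{i-1}$, followed by such edges. Induction gives $\bot_{s\to s_i}\le\tau_i$, which proves (3).

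The injective map $(v,y)\mapsto(v,y-\sigma(v))$ now carries the pattern into a tree class. ∎

Applying Lemma 3 to each component separately proves part 1 of Theorem 1. Moreover, (3) shows that $h_\omega$ contains at most one point over each site.

Given $\omega=(g,P)$ and a position $u$, generate an example as follows. With probability $1/2$, output $x_u(\omega)$ with label 1. Otherwise output a uniformly random *other* point over the site $v_u(g)$, with label 0. For any distribution of $u$, the resulting distribution is realized by $h_\omega$. Write $\mu_\omega$ for the case of uniform $u$.

### C. Outputs That Share Fewer Than $r$ Examples

Let $\omega$ be uniform on $G\times\mathcal C$. Given $S$ with $|S|<r$, define the averaging projection
$$\bar f(g,P)=\frac1N\sum_{y\in\mathbb F}f(g,P+y\zeta_S).$$
The next lemma is proved in Appendix C. From now on, $q$ and the twist are those that it provides.

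**Lemma 4.** One can choose $q$ and the $\phi_\pi$ so that each admissible pair $\pi=\{B,B'\}$ has an exceptional set $\mathcal B_\pi\subseteq G$, of density at most $1/N$, with the following property. Let $f$ and $f'$ be $\{0,1\}$-valued functions of the points of $\omega$ at the positions in $B$ and $B'$, respectively. Then, with $S=B\cap B'$,
$$\big|\mathbb E\big[\mathbf 1[g\notin\mathcal B_\pi]\,(ff'-\bar f\bar f')\big]\big|\le\frac{\mathbb Ef+\mathbb Ef'}N.$$

Fix a learner with sample size $n$, and restrict its output to the finite domain of $\mathcal K_N$. Let $\lambda(w\mid\omega,\mathbf u)$ be the probability of output $w$ when the examples are generated at positions $\mathbf u\in\mathbb F^n$. It depends on $\omega$ only through the points at these positions. Define
$$a(w,\omega)=\Pr_u[x_u(\omega)\in w],\qquad b(w,\omega)=\Pr_{u,y}[(v_u(g),y)\in w],\qquad c=a-b,$$
with $u,y$ uniform. Since $2L_{\mu_\omega}(w)=1-a+(Nb-a)/(N-1)$, we have
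$$c(w,\omega)=(1-1/N)\,\big(1-2L_{\mu_\omega}(w)\big).\tag{4}$$

**Lemma 5.** Let $\mathbf u,\mathbf u'\in\mathbb F^n$ be uniform, equal on a fixed set of fewer than $r$ coordinates, and otherwise independent. Then
$$\mathbb E\sum_w c(w,\omega)^2\min\{\lambda(w\mid\omega,\mathbf u),\lambda(w\mid\omega,\mathbf u')\}\le\frac{36(n+r)^2}N.$$

In words, two runs that share fewer than $r$ examples almost never agree on a classifier that beats random guessing, however they are coupled.

*Proof.* Condition on the shared coordinates, and let $S$ be the set of their values. For functions of $(\omega,w,\gamma)$ with $\gamma\in(0,1)$, use the norm
$$\|f\|^2=\mathbb E_\omega\sum_w\int_0^1f^2\,d\gamma,$$
and write $\Delta f=f-\bar f$. Put $f_{\mathbf u}=\mathbf 1[\lambda(w\mid\omega,\mathbf u)>\gamma]$, and let $p$ be its average over the unshared coordinates. For every $\omega$ we have $\sum_w\int f_{\mathbf u}\,d\gamma=1$. Hence $\|p\|\le1$, and the quantity to be bounded is $\|pc\|^2$.

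Draw one additional uniform position $u_0$. Then $p$ is the average of the indicators $f_{\mathbf u}$, and $pa$ is the average of the indicators $f_{\mathbf u}\mathbf 1[x_{u_0}(\omega)\in w]$. In either case the indicator depends on $\omega$ only through its points at $B=\{u_0,u_1,\dots,u_n\}$.

Take two independent such indicators $f,f'$. Except with probability $2(n+1)^2/N$, all freshly drawn positions are distinct and lie outside $S$. In that case $B\ne B'$ and $B\cap B'=S$. Apply Lemma 4 for each $(w,\gamma)$, and use $ff'-\bar f\bar f'\le f$ on $\mathcal B_\pi$. This gives $\langle\Delta f,\Delta f'\rangle\le3/N$. In the remaining case the inner product is at most 1. Therefore
$$\|\Delta p\|^2,\ \|\Delta(pa)\|^2\le\frac{3(n+1)^2}N.$$

For $u\notin S$ we have $\zeta_S(u)\ne0$, so averaging makes the value at position $u$ uniform. Hence $|\bar a-b|\le r/N$. Finally,
$$p\,(a-\bar a)=\Delta(pa)+\overline{a\,\Delta p}-\bar a\,\Delta p.$$
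Since $0\le a\le1$, we obtain
$$\|pc\|\le\frac{3\sqrt3\,(n+1)}{\sqrt N}+\frac rN\le\frac{6(n+r)}{\sqrt N}.\qquad∎$$

### D. Proof of the Lower Bound

We prove part 2 of Theorem 1. Let $A$ be an $\varepsilon$-learner with $\varepsilon<1/2$. Randomly permuting its input changes neither its error nor the recall of any test, so we may assume that it is permutation invariant.

Fix $\eta,\xi\in(0,1)$ and an integer $K\ge n^2/(\eta\xi)$. Below, $o(1)$ refers to $N\to\infty$ with all other parameters fixed.

Draw a uniform line $\omega$ and a pool $\tilde{\mathbf u}$ of $K$ independent uniform positions. Let $\mu_{\omega,\tilde{\mathbf u}}$ generate an example at a random pool position. Run $A$ on this distribution, and let $\mathbf J\in[K]^n$ record the pool indices used. Let $\mathbf J'$ be a conditionally independent copy of $\mathbf J$ given $(W,\omega,\tilde{\mathbf u})$. Write $\mathbf J\cap\mathbf J'$ for the set of their common entries.

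Put $\lambda_{\mathbf j}=\lambda(w\mid\omega,\tilde{\mathbf u}_{\mathbf j})$. Given $(\omega,\tilde{\mathbf u})$, the probability that $(W,\mathbf J,\mathbf J')=(w,\mathbf j,\mathbf j')$ is
$$K^{-n}\frac{\lambda_{\mathbf j}\lambda_{\mathbf j'}}{\sum_{\mathbf j''}\lambda_{\mathbf j''}}\le K^{-n}\min\{\lambda_{\mathbf j},\lambda_{\mathbf j'}\}.$$
Sum over the pairs of repetition-free tuples with fewer than $r$ common entries. Permutation invariance and Lemma 5 give
$$\Pr\big[c(W,\omega)\ge\eta,\ \ \mathbf J,\mathbf J'\text{ repetition-free},\ \ |\mathbf J\cap\mathbf J'|<r\big]\le\frac{36K^n(n+r)^2}{\eta^2N}=o(1).$$

The probability that $\mathbf J$ or $\mathbf J'$ has a repetition is at most $n^2/K\le\eta$. Given $\omega$, and given that $\mathbf J$ has no repetition, the sample is i.i.d. from $\mu_\omega$. By (4) and $c\le1$, we then have $c\ge\eta$ with probability at least $1-2\varepsilon-\eta-o(1)$. Consequently,
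$$\mathbb E|\mathbf J\cap\mathbf J'|\ge r(1-2\varepsilon-2\eta)-o(1).\tag{5}$$

Let $p_j$ be the conditional probability that $j$ is an entry of $\mathbf J$, given $(W,\omega,\tilde{\mathbf u})$. Then $\sum_jp_j\le n$, and the left side of (5) equals $\mathbb E\sum_jp_j^2$.

Flag every example whose position is $\tilde u_j$ for some $j$ with $p_j\ge\eta/n$. At most $n^2/\eta$ indices qualify. When the pool positions are distinct, this is therefore a $\xi$-test for $\mu_{\omega,\tilde{\mathbf u}}$. Its average recall is at least
$$\mathbb E\sum_jp_j\mathbf 1[p_j\ge\eta/n]\ \ge\ \mathbb E\sum_jp_j^2-\eta.$$
Pools with repeated positions contribute at most $nK^2/N=o(1)$ to this average. Hence some realizable distribution has a $\xi$-test with recall at least $r(1-2\varepsilon-2\eta)-\eta-o(1)$.

The class $\mathcal H_{r,t}$ contains $\mathcal K_N$ for arbitrarily large $N$, and $\eta,\xi$ were arbitrary. Thus $e(A)\ge(1-2\varepsilon)r$. ∎

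## VI. Conclusion and Future Works

Whether a binary class requires any Jensen-Shannon or Rényi information can be ruled out by a forbidden pattern, namely a long threshold. We have shown that forbidden patterns cannot determine how much it requires. A class can resemble one learnable with 8 exposed examples at any prescribed scale, and still force exposure proportional to its VC dimension.

The domains in the construction are extremely large, and we have not optimized the constants. Two questions remain open here. One is whether classes of grid dimension one or two can have unbounded exposure. The other is how large a domain must be for the obstruction to appear at a given sample size.

## Appendix A: Proofs of Section III

*Proof of Proposition 1.* The $\alpha$-Jensen-Shannon information is the $f$-divergence $D_f(P\|Q)$ for
$$f(x)=(1-\alpha)x\log x-(\alpha+(1-\alpha)x)\log(\alpha+(1-\alpha)x).$$
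For the Rényi information, take $f(x)=(1-\alpha+\alpha x-x^\alpha)/(1-\alpha)$, so that
$$I_{\rm R}^\alpha=-\frac{\log(1-(1-\alpha)D_f)}{1-\alpha}.$$
In both cases $f(1)=f'(1)=0$, $f(0)\le1$, $f''$ is positive and decreasing, and $\kappa=f'(\infty)$ is the constant in the statement. It follows that $0\le f(x)\le(x-1)^2$ for all $x\ge0$, and $f(x)\le\kappa(x-1)$ for $x\ge1$.

For the lower bound, take distributions and $\xi$-tests with $\xi\to0$ and recall tending to $e(A)$. Along a subsequence, the probabilities of flagging $Z_i$ converge to numbers $p_i$ with sum $e(A)$. By data processing and lower semicontinuity, the $i$th divergence has lower limit at least $\kappa p_i+f(1-p_i)\ge\kappa p_i$. Sum over $i$, and note that $I_{\rm R}^\alpha\ge D_f$.

For the upper bound, let $A$ use $n_0$ examples. Let $\ell(w,z)$ be the average over $i$ of the densities $dP_{W,Z_i}/dQ$, which exist because $\mathcal Z$ is countable. Run $A$ on a random ordered selection of $n_0$ out of $n$ examples. This preserves the error, and each individual density becomes $1+(n_0/n)(\ell-1)$.

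The sets $\{z:\ell(w,z)>1/\xi\}$ form a $\xi$-test for $A$, with recall $n_0\mathbb E_Q[\ell\,\mathbf 1[\ell>1/\xi]]$. The sum of the $n$ divergences is therefore at most $n_0^2/(n\xi^2)$ plus $\kappa$ times this recall. Let $n\to\infty$, and then $\xi\to0$. Each individual divergence tends to zero uniformly in $\mu$, so the same limiting bound holds for $I_{\rm R}^\alpha$. ∎

*Proof of Proposition 2.* Let $d={\rm VC}(\mathcal H)<\infty$. As in [3], enumerate $\mathcal H$ and output the first consistent hypothesis. For large $n$ this is an $\varepsilon$-learner.

Regard the sample as a random $n$-subset of a pool of $K=\lfloor1/\xi\rfloor$ i.i.d. examples. The output is the first hypothesis having its trace on the pool. By Sauer's lemma, the pool therefore leaves at most $(K+1)^d$ possible outputs.

A $\xi$-test flags at most one unused pool member in expectation. Except with probability $1/\log K$, it flags at most $n+\log K$ pool members in total. For a fixed output with this property, a random $n$-subset contains $d+1$ flagged members with probability at most $(n(n+\log K)/K)^{d+1}$. By a union bound over the outputs, the probability that more than $d$ training examples are flagged tends to zero with $\xi$, uniformly in $\mu$. ∎

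## Appendix B: Proof of Lemma 2

We use the amalgamation chains of [16]. Let $F_J$ be the free product of the cyclic groups $A_i$, $i\in J$. By induction on $|J|$, we define a finite quotient $G_J$ of $F_J$. It will contain $G_{J'}$ as the subgroup with the corresponding generators, and retract onto it, for every $J'\subseteq J$. The intersection property in (a) then follows by composing two retractions. For $|J|\le1$, set $G_J=F_J$.

Let $|J|\ge2$. A *$J$-chain* is a set $Y=Y_1\cup\dots\cup Y_\ell$, with $\ell\le L$, such that:

- each $Y_j$ carries a free transitive right action of $G_{J_j}$, for some $J_j\subsetneq J$;
- $Y_j\cap Y_{j+1}$ is a single orbit of $G_{J_j\cap J_{j+1}}$ for both actions, and the two actions of this group agree on it;
- $Y_j\cap Y_{j'}=\emptyset$ whenever $|j-j'|\ge2$.

Let $A_i$ act as prescribed on those $Y_j$ with $i\in J_j$, and trivially on all remaining points. This defines an action of $F_J$ on $Y$. There are finitely many chains up to isomorphism. Let $G_J$ be the permutation group that $F_J$ induces on their disjoint union.

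Fix $J'\subsetneq J$. We check that $F_{J'}$ acts on every chain through $G_{J'}$. This is immediate if $|J'|\le1$. Otherwise, let $O$ be an $F_{J'}$-orbit. It is a union of *pieces*, meaning orbits of $G_{J'\cap J_j}$ in $Y_j$.

By the intersection property in $G_{J_j}$, a piece of $Y_j$ meets $Y_{j+1}$ in at most one orbit of $G_{J'\cap J_j\cap J_{j+1}}$. Hence it meets at most one piece of $Y_{j+1}$, and likewise at most one piece of $Y_{j-1}$. The pieces of $O$ therefore form a path.

If $J'\subseteq J_j$ for one of these pieces, then $O$ is that piece, which is a $G_{J'}$-set. Otherwise $O$ is a $J'$-chain, on which $G_{J'}$ acts by definition. This completes the check.

The action on the one-term chain $Y=G_{J'}$ gives a homomorphism $G_J\to G_{J'}$ that fixes the generators in $J'$ and kills the others. It shows that $G_{J'}$ embeds in $G_J$, and it is the required retraction. Taking $G=G_{\mathcal J}$ proves (a).

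For (b), suppose that no three consecutive cosets meet. Take disjoint copies $Y_j$ of the $C_j$, and glue $Y_j$ to $Y_{j+1}$ along $C_j\cap C_{j+1}$ for $j<\ell$. The result is a $\mathcal J$-chain. Choose $g_j\in C_j\cap C_{j+1}$ for $1\le j<\ell$, and $g_0=g_\ell\in C_\ell\cap C_1$.

The elements $g_{j-1}^{-1}g_j\in G_{J_j}$ have product 1. Yet, applied in order, they move the copy of $g_0$ in $Y_1$ to its copy in $Y_\ell$. These copies are distinct because $\ell\ge3$, a contradiction. ∎

## Appendix C: Proof of Lemma 4

We use a union bound over connected sets, as in [18]. Choose all values of all the $\phi_\pi$ independently and uniformly. Fix $\pi=\{B,B'\}$, condition on the other functions, and put $o^*=o-o_\pi$.

Form a bipartite graph whose vertices are the cosets of $A_B$ and of $A_{B'}$. Each $g\in G$ is an edge joining $gA_B$ to $gA_{B'}$. The graph is $q$-regular, and its components are the cosets of $G_\pi$. The map $\rho_\pi$ is injective on each such coset. Thus the values $\phi_g=\phi_\pi(\rho_\pi g)$ are independent and uniform within a component.

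The vertex $gA_B$ determines the sites at the positions in $B$. The values at these positions are $(P+o^*(g,\cdot))|_B$. By (2), as $P$ varies they range over a set of at most $|\mathcal C|$ vectors that depends only on the vertex. The values on $B'$ are $(P+o^*(g,\cdot)+\phi_g\zeta_S)|_{B'}$, and the same statement holds for them. Neither set of vectors depends on $\phi_\pi$. A pair $(f,f')$ is thus described by choosing, at each vertex, a subset of that vertex's vectors.

Fix such a choice, and let $X_g=\mathbb E_P[ff'-\bar f\bar f']$ at the edge $g$. The functions $f$, $\bar f$ and $\bar f'$ do not depend on $\phi_g$, while averaging $f'$ over $\phi_g$ gives $\bar f'$. Within a component, the $X_g$ are therefore independent and centered, and each lies in an interval of length 1.

Call a connected vertex set $U$ *bad* if, for some choice of subsets,
$$\Big|\sum_{g\text{ an edge inside }U}X_g\Big|>\frac{q|U|}{N|\mathcal C|}.$$
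A vertex lies in at most $(eq)^k$ connected sets of size $k$, and each of them spans at most $qk$ edges. By Hoeffding's inequality, the probability that a given vertex lies in a bad set is at most
$$\sum_{k\ge1}2\Big(eq\,2^{|\mathcal C|}\exp\Big(-\frac{2q}{N^2|\mathcal C|^2}\Big)\Big)^k.$$
This tends to zero as $q\to\infty$, regardless of $|G|$.

Let $\mathcal B_\pi$ consist of the edges with an endpoint in a bad set. There are at most $4^N$ admissible pairs. For large $q$, some outcome therefore makes every $\mathcal B_\pi$ have density at most $1/N$. Fix such an outcome.

Given $(f,f')$, let $U^*$ be the set of vertices that lie in no bad set and carry a nonempty subset. An edge outside $\mathcal B_\pi$ has $X_g=0$ unless both of its endpoints are in $U^*$. No component of $U^*$ is bad. The left side of the inequality in Lemma 4 is consequently at most
$$\frac{q|U^*|}{N|\mathcal C||G|}.$$
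Each vertex of $U^*$ contributes at least $q/(|\mathcal C||G|)$ to $\mathbb Ef+\mathbb Ef'$, which completes the proof. ∎
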